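\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\title{A short proof of existence and optimality conditions for the control of a
time-dependent Kohn--Sham model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time-dependent Kohn--Sham equations are a standard model for steering many-electron
systems with external fields. We give a short, self-contained proof of the theorem of
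Sprengel, Ciaramella and Borz\`i that optimal controls exist for this model, and we derive
their optimality system. The setting is theirs: a bounded $C^2$ domain in dimension two or
three, bounded external potentials, controls in $H^1(0,T)$, and a local exchange-correlation
term of class $C^1$ with bounded derivative. The target density is square integrable.
One stability estimate in $L^2$ yields well-posedness and an optimal control for every initial
state in $H^1_0$. The optimality system follows from one integration by parts, without
differentiating the state; here the initial state is also taken in $H^2$ if the density is
tracked. The adjoint variable is continuous with values in $L^2$. An example shows that its
$H^1_0$ regularity, asserted in the original work, fails in general.
\end{abstract}

\section{Introduction}

The wave function of $N$ interacting electrons depends on $N$ position vectors, which puts its
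direct computation out of reach for all but very small systems. Density functional theory, in
the form of Kohn and Sham \cite{KS} and its time-dependent extension by Runge and Gross
\cite{RG}, works instead with $N$ one-particle equations coupled through the density. External
fields enter these time-dependent Kohn--Sham (TDKS) equations as they enter the many-body
problem, so the model is well suited to the design of controls; see \cite{CWG}.

Sprengel, Ciaramella and Borz\`i \cite{SCB} analysed a class of such control problems. Their
main results are the existence of a minimizer (Theorem~14 there) and its first-order
characterization (Theorems~18 and~19). Their existence proof uses differentiability of the
nonlinear potentials, space-time compactness of the states, a passage to the limit in the
equation, an Arzel\`a--Ascoli argument for the terminal cost, and an $H^2$ bound for the
tracking cost. The characterization uses the linearized equation and the implicit function
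theorem. Both rest on the well-posedness theory of \cite{SCBwp}. Some estimates of that theory
were later found by the same authors to be erroneous, and were replaced in \cite{CSB} under
stronger regularity assumptions on the boundary and the potentials.

Related problems have been treated for the Hartree equation \cite{FLZ} and for Schr\"odinger
equations with power nonlinearities \cite{HMMS,FZC,WZ}. Closest to our approach are
\cite{HMMS,FZC}. There, minimizers are obtained by compactness of the states, and the cost is
differentiated by means of an adjoint equation and a Lipschitz estimate for the state. In
\cite{FZC} this estimate is proved in $H^2$, and second derivatives of the nonlinearity are used.

This work derives existence and the optimality system, under the assumptions of \cite{SCB}, from
two observations. First, a single Gronwall estimate in $L^2$ gives convergence of the Galerkin
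scheme, uniqueness, Lipschitz dependence on the control, and the $H^2$ bound. With Lipschitz
dependence at hand, the existence of a minimizer takes a few lines, and $H^1_0$ initial data
suffice even for the tracking cost. Second, the derivative of the nonlinearity is a symmetric
operator. The Taylor remainder can therefore be moved onto the adjoint variable, which is fixed,
and it then vanishes by dominated convergence. No linearized equation, implicit function theorem
or second derivative is needed. No result of \cite{SCB,SCBwp,CSB} is used.

The tools are classical. Continuity of bilinear control-to-state maps by Gronwall's lemma goes
back to Ball, Marsden and Slemrod \cite{BMS}. An $L^2$ Lipschitz bound for the Hartree term in
dimension three is in \cite{CLB}. The energy method, and Kato's idea of obtaining two space
derivatives from one time derivative, are presented in \cite{Caz}. The principle that a cost can
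be differentiated when the state is only known to be Lipschitz is that of Ito, Kunisch and
Peichl \cite{IKP}.

One assertion of \cite{SCB} has to be changed. Theorem~19 there places the adjoint variable in a
space of $H^1_0$-valued functions, although its terminal value contains a characteristic
function. We show that this is false in general, and we prove the theorem with the adjoint
variable in $C([0,T];L^2)$, the class also used in \cite{FZC}.

Section~\ref{sec:model} introduces the model and proves its well-posedness.
Section~\ref{sec:ocp} states the control problem and its optimality system. In
Section~\ref{sec:analysis}, we prove the existence of a minimizer and the necessary conditions.
After a brief conclusion, Appendix~\ref{sec:app} gives the counterexample.

\section{The controlled TDKS model}\label{sec:model}

Let $\Omega\subset\R^n$, $n\in\{2,3\}$, be a bounded domain with $C^2$ boundary, and let
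$Q=\Omega\times(0,T)$. We write $L^p=L^p(\Omega;\C^N)$, with norm $\|\cdot\|_p$, and similarly
$H^1_0$, $H^2$, $H^{-1}$. These are regarded as real spaces, with
\[
 z\cdot\zeta=\operatorname{Re}\sum_{j=1}^N z_j\overline{\zeta_j},\qquad
 \ip{\Psi}{\Phi}=\int_\Omega\Psi\cdot\Phi\dd x .
\]
The state space is $W=\{\Psi\in L^2(0,T;H^1_0):\Psi'\in L^2(0,T;H^{-1})\}$, which embeds in
$C([0,T];L^2)$; see \cite[\S5.9]{Evans}. The orbitals $\Psi=(\psi_1,\dots,\psi_N)$ have density
$\rho=|\Psi|^2$ and satisfy
\begin{equation}\label{eq:KS}
 i\Psi'=-\nabla^2\Psi+F_{u(t)}(\Psi),\qquad \Psi(0)=\Psi^0,
\end{equation}
where, for $v\in\R$,
\[
 F_v(\Psi)=\bigl(V_0+vV_1+V_H(\rho)+V_{xc}(\rho)\bigr)\Psi,\qquad
 V_H(g)(x)=\int_\Omega\frac{g(y)}{|x-y|}\dd y .
\]
We abbreviate $F_{u(t)}$ to $F_u$. The following hypotheses are in force throughout.

\begin{assumption}\leavevmode
\begin{enumerate}
\item The confining and control potentials satisfy $V_0,V_1\in L^\infty(\Omega;\R)$.
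\item $V_{xc}:[0,\infty)\to\R$ is bounded, and $f(z)=V_{xc}(|z|^2)z$ is of class $C^1$ on
      $\C^N\simeq\R^{2N}$ with bounded derivative.
\item $u\in H^1(0,T)=H^1(0,T;\R)$ and $\Psi^0\in H^1_0$.
\end{enumerate}
\end{assumption}

\begin{remark}
This covers the model of \cite{SCB}, where $V_1$ is called $V_u$ and $V_{xc}=V_x+V_c$. The
exchange potential $V_x$ used there is $C^1$ on $(0,\infty)$, a multiple of $\rho^{1/n}$ for
small $\rho$, and constant for large $\rho$, so it satisfies~2. For $V_c$, property~2 is
assumed there in terms of the map $\Psi\mapsto V_c(|\Psi|^2)\Psi$. The pointwise form follows on
inserting $\Psi=z\theta(x)$, with a cut-off $\theta$ equal to one on a ball, and testing with a
function supported in that ball.
\end{remark}

Constants $C$ depend only on the data, and constants $C_R$ also on a bound $R$ for the $H^1(0,T)$
norms of the controls. We use that $H^1_0\subset L^6$, that $H^1_0\subset L^5$ is compact, and that
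\begin{equation}\label{eq:interp}
 \|Z\|_5\le\|Z\|_2^{1/10}\|Z\|_6^{9/10}.
\end{equation}

Let $U(t)=e^{it\nabla^2}$ be the unitary group of the Dirichlet Laplacian. Given
$a\in L^1(0,T;L^2)$, we say that $Z\in C([0,T];L^2)$ solves $iZ'=-\nabla^2Z+a$ if
\begin{equation}\label{eq:mild}
 U(-t)Z(t)=Z(0)-i\int_0^tU(-s)a(s)\dd s,\qquad 0\le t\le T.
\end{equation}
Testing with the Dirichlet eigenfunctions shows that, for $Z\in W$, this is equivalent to the
weak formulation with test functions in $H^1_0$.

All that we need to know about the potentials concerns the formal derivative of $F_v$,
\[
 M_v(\Psi)Z=\bigl(V_0+vV_1+V_H(|\Psi|^2)\bigr)Z+2V_H(\Psi\cdot Z)\Psi+Df(\Psi)Z .
\]

\begin{lemma}\label{lem:M}
For $v\in\R$ and $\Psi\in L^5$, the real-linear operator $M_v(\Psi)$ is symmetric on $L^2$, with
norm at most $C(1+|v|+\|\Psi\|_5^2)$. The map $(v,\Psi,\Lambda)\mapsto M_v(\Psi)\Lambda$ is
continuous from $\R\times L^5\times L^2$ to $L^2$, and
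\begin{equation}\label{eq:mean}
 F_v(\Psi+Z)-F_v(\Psi)=\int_0^1M_v(\Psi+sZ)Z\dd s\qquad\text{for }\Psi,Z\in L^5.
\end{equation}
\end{lemma}

\begin{proof}
The kernel $1/|x|$, restricted to $|x|\le\operatorname{diam}\Omega$, lies in $L^{5/3}(\R^n)$. By
Young's inequality, $V_H$ is bounded from $L^{5/2}$ to $L^\infty$ and from $L^{10/7}$ to
$L^{10/3}$. H\"older's inequality then gives
\[
 \|V_H(\Psi\cdot\Phi)Z\|_2+\|V_H(\Psi\cdot Z)\Phi\|_2\le C\|\Psi\|_5\|\Phi\|_5\|Z\|_2 .
\]
Thus the Hartree part of $M_v(\Psi)$ has norm at most $C\|\Psi\|_5^2$ and is continuous in
$\Psi\in L^5$. It is symmetric because the kernel is even. Next, $Df$ is bounded and continuous,
so $Df(\Psi)\Lambda$ is continuous in $(\Psi,\Lambda)$ by dominated convergence along a.e.\
convergent subsequences. For $z\ne0$, the map
\[
 Df(z)\zeta=V_{xc}(|z|^2)\zeta+2V_{xc}'(|z|^2)(z\cdot\zeta)z
\]
is symmetric, and so is $Df(0)$ by continuity. Finally, \eqref{eq:mean} is the fundamental
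theorem of calculus in $s$, applied pointwise to $f$ and to a polynomial in the other terms.
\end{proof}

In particular, $(v,\Psi)\mapsto F_v(\Psi)$ is continuous from $\R\times L^5$ to $L^2$, and
\begin{equation}\label{eq:lip}
 \|F_v(\Phi)-F_v(\Psi)\|_2\le C\bigl(1+|v|+\|\Phi\|_5^2+\|\Psi\|_5^2\bigr)\|\Phi-\Psi\|_2 .
\end{equation}
Taking $\Phi=0$ shows that $F_u(\Psi)\in L^1(0,T;L^2)$ for
$\Psi\in C([0,T];L^2)\cap L^2(0,T;L^5)$, a class that contains $W$. We can now state the
stability estimate.

\begin{lemma}\label{lem:stab}
For $j=1,2$, let $\Psi_j\in C([0,T];L^2)\cap L^2(0,T;L^5)$ solve
$i\Psi_j'=-\nabla^2\Psi_j+F_u(\Psi_j)+r_j$ with a residual $r_j\in L^1(0,T;L^2)$. Then
\[
 \max_{[0,T]}\|\Psi_1-\Psi_2\|_2\le
 K\Bigl(\|\Psi_1(0)-\Psi_2(0)\|_2+\int_0^T\|r_1-r_2\|_2\dd t\Bigr),
\]
where $K=\exp\bigl(C\int_0^T(1+|u|+\|\Psi_1\|_5^2+\|\Psi_2\|_5^2)\dd t\bigr)$.
\end{lemma}

\begin{proof}
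Take norms in \eqref{eq:mild} for $Z=\Psi_1-\Psi_2$, insert \eqref{eq:lip}, and apply Gronwall's
lemma.
\end{proof}

\begin{theorem}\label{thm:state}
For every $u\in H^1(0,T)$, problem \eqref{eq:KS} has a unique solution $\Psi_u\in W$. It lies in
$C([0,T];L^5)$ and conserves the $L^2$ norm. For controls $u,\tilde u$ of $H^1$ norm at most $R$,
\begin{equation}\label{eq:bounds}
 \sup_{[0,T]}\|\Psi_u\|_{H^1}\le C_R,\qquad
 \max_{[0,T]}\|\Psi_{\tilde u}-\Psi_u\|_2\le C_R\|\tilde u-u\|_{L^1(0,T)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $P_m$ be the orthogonal projection, in each component, onto the first $m$ Dirichlet
eigenfunctions. In the range of $P_m$, consider the ordinary differential equation
\[
 i\Psi_m'=-\nabla^2\Psi_m+P_mF_u(\Psi_m),\qquad\Psi_m(0)=P_m\Psi^0 .
\]
Its right-hand side is locally Lipschitz by \eqref{eq:lip}. Since the potentials are real,
$\|\Psi_m\|_2$ is constant, so $\Psi_m$ exists on $[0,T]$. On the range of $P_m$, the energy
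\[
 E_v(\Psi)=\|\nabla\Psi\|_2^2+\int_\Omega\Bigl(\bigl(V_0+vV_1+\tfrac12V_H(\rho)\bigr)\rho
 +\int_0^\rho V_{xc}(\sigma)\dd\sigma\Bigr)\dd x
\]
has derivative $2\ip{-\nabla^2\Psi+F_v(\Psi)}{\cdot\,}$. As $\ip{i\Psi_m'}{\Psi_m'}=0$, we obtain
\[
 \frac{\mathrm d}{\mathrm dt}E_{u(t)}(\Psi_m(t))=u'(t)\int_\Omega V_1|\Psi_m|^2\dd x .
\]
The initial energy is at most $C_R$, because $\|P_m\Psi^0\|_{H^1}\le\|\Psi^0\|_{H^1}$. The Hartree
energy is nonnegative, and the other potential terms are bounded by $C_R\|\Psi^0\|_2^2$. Hence
all $\Psi_m(t)$ lie in a closed ball $B\subset H^1_0$ of radius $C_R$.

The ball $B$ is compact in $L^5$, so $\{F_{u(t)}(\Psi):t\in[0,T],\ \Psi\in B\}$ is compact in
$L^2$. Since $P_m\to I$ uniformly on compact sets, the residuals $r_m=(P_m-I)F_u(\Psi_m)$ tend to
zero in $L^2$, uniformly in $t$. By Lemma~\ref{lem:stab}, $(\Psi_m)$ is a Cauchy sequence in
$C([0,T];L^2)$, and by \eqref{eq:interp} also in $C([0,T];L^5)$. Its limit $\Psi_u$ takes values
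in $B$ and has constant $L^2$ norm. By \eqref{eq:lip}, we can pass to the limit in
\eqref{eq:mild}, so $\Psi_u$ solves \eqref{eq:KS}. The equation gives
$\Psi_u'\in L^\infty(0,T;H^{-1})$, and thus $\Psi_u\in W$.

Uniqueness in $W$ is Lemma~\ref{lem:stab} with $r_1=r_2=0$. The second bound in
\eqref{eq:bounds} follows from the same lemma, since $\Psi_{\tilde u}$ solves the equation for
the control $u$ with residual $(\tilde u-u)V_1\Psi_{\tilde u}$.
\end{proof}

\section{Formulation of the optimal control problem}\label{sec:ocp}

Let $\beta,\eta\ge0$ and $\nu>0$, let $A\subset\Omega$ be measurable, and let
$\rho_d\in L^2(Q;\R)$. The objective of \cite{SCB} is
\[
 J(\Psi,u)=\frac\beta2\int_Q(\rho-\rho_d)^2\dd x\dd t
 +\frac\eta2\int_\Omega\chi_A\,\rho(x,T)\dd x+\frac\nu2\|u\|_{H^1(0,T)}^2 .
\]
Its three terms measure the distance from a target density, the charge left in $A$ at the final
time, and the control effort. The problem is
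\begin{equation}\label{eq:ocp}
 \min_{(\Psi,u)\in W\times H^1(0,T)}J(\Psi,u)\qquad\text{subject to \eqref{eq:KS}}.
\end{equation}
By Theorem~\ref{thm:state}, this amounts to minimizing the reduced functional
$\hat J(u)=J(\Psi_u,u)$, which is finite on $H^1(0,T)$.

The optimality system consists of \eqref{eq:KS} and
\begin{gather}
 i\Lambda'=-\nabla^2\Lambda+M_u(\Psi)\Lambda-2\beta(\rho-\rho_d)\Psi,\qquad
 i\Lambda(T)=\eta\chi_A\Psi(T),\label{eq:adj}\\
 \nu u+\mu=0,\label{eq:opt}
\end{gather}
where $\mu\in H^1(0,T)$ is the Riesz representative defined by
\begin{equation}\label{eq:mu}
 (\mu,h)_{H^1(0,T)}=-\int_0^T\ip{\Lambda}{V_1\Psi}\,h\dd t\qquad\text{for all }h\in H^1(0,T).
\end{equation}
Writing out $M_u(\Psi)$ gives exactly the system of \cite{SCB}.

\section{Analysis of the optimal control problem}\label{sec:analysis}

\subsection{Existence of a minimizer}

The next theorem contains \cite[Theorem~14]{SCB}, where $\Psi^0\in H^2$ is also required if
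$\beta>0$.

\begin{theorem}\label{thm:exist}
For every $\Psi^0\in H^1_0$ and all $\beta,\eta\ge0$, $\nu>0$, problem \eqref{eq:ocp} has a
solution in $W\times H^1(0,T)$.
\end{theorem}

\begin{proof}
Since $\hat J(u)\ge\frac\nu2\|u\|_{H^1(0,T)}^2$, a minimizing sequence $(u_k)$ is bounded in
$H^1(0,T)$. A subsequence converges to some $u$, weakly in $H^1(0,T)$ and uniformly on $[0,T]$.
By \eqref{eq:bounds} and \eqref{eq:interp}, $\Psi_{u_k}\to\Psi_u$ in $C([0,T];L^5)$. The
densities therefore converge in $C([0,T];L^2(\Omega))$, and the first two terms of $J$ converge.
The third is weakly lower semicontinuous. Hence
$\hat J(u)\le\liminf_k\hat J(u_k)=\inf\hat J$.
\end{proof}

\subsection{Necessary optimality conditions}

If $\beta>0$, we want the source term in \eqref{eq:adj} to be square integrable. This is ensured
by the hypothesis $\Psi^0\in H^2$, which \cite{SCB} imposes for the tracking term.

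\begin{lemma}\label{lem:infty}
If $\Psi^0\in H^2\cap H^1_0$ and $\|u\|_{H^1(0,T)}\le R$, then $\|\Psi_u\|_{L^\infty(Q)}\le C_R$.
\end{lemma}

\begin{proof}
Let $\Psi=\Psi_u$ and $0<\tau<T$. The constant function $\Psi^0$ solves the equation with
residual $\nabla^2\Psi^0-F_u(\Psi^0)$, which is bounded in $L^2$. Lemma~\ref{lem:stab} on
$[0,\tau]$ gives $\|\Psi(\tau)-\Psi^0\|_2\le C_R\tau$. The translate $\Psi(\cdot+\tau)$ solves the
equation on $[0,T-\tau]$ with residual $(u(\cdot+\tau)-u)V_1\Psi(\cdot+\tau)$, whose
$L^1(0,T-\tau;L^2)$ norm is at most $C\tau\|u'\|_{L^1(0,T)}$. Applying Lemma~\ref{lem:stab}
again, we find
\[
 \|\Psi(t+\tau)-\Psi(t)\|_2\le C_R\tau .
\]
Thus $\Psi'$, and with it $\nabla^2\Psi=F_u(\Psi)-i\Psi'$, is bounded by $C_R$ in
$L^\infty(0,T;L^2)$. Elliptic regularity \cite[\S6.3]{Evans} and Sobolev's inequality give
$\|\Psi\|_\infty\le C\|\Psi\|_{H^2}\le C\|\nabla^2\Psi\|_2\le C_R$ for a.e.\ $t$.
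\end{proof}

We also need a rule for integration by parts. Let $Z$ and $\Lambda$ solve $iZ'=-\nabla^2Z+a$ and
$i\Lambda'=-\nabla^2\Lambda+b$ in the sense of \eqref{eq:mild}, with $Z(0)=0$. Then $U(-t)Z(t)$ and
$U(-t)\Lambda(t)$ are absolutely continuous in $L^2$, and the product rule yields
\begin{equation}\label{eq:parts}
 \ip{i\Lambda(T)}{Z(T)}=\int_0^T\bigl(\ip{b}{Z}-\ip{\Lambda}{a}\bigr)\dd t .
\end{equation}

\begin{theorem}\label{thm:grad}
Let $\Psi^0\in H^1_0$, and let $\Psi^0\in H^2$ as well if $\beta>0$. For every $u\in H^1(0,T)$,
problem \eqref{eq:adj} with $\Psi=\Psi_u$ has a unique solution $\Lambda\in C([0,T];L^2)$. The
functional $\hat J$ is Fr\'echet differentiable at $u$, with $H^1$-gradient
\[
 \nabla\hat J(u)=\nu u+\mu,
\]
where $\mu$ is given by \eqref{eq:mu}.
\end{theorem}

\begin{proof}
Set $G=2\beta(\rho-\rho_d)\Psi$. Then $G\in L^2(0,T;L^2)$, by Lemma~\ref{lem:infty} if $\beta>0$.
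Problem \eqref{eq:adj} is the linear Volterra equation
\[
 \Lambda(t)=-i\eta\,U(t-T)\chi_A\Psi(T)+i\int_t^TU(t-s)\bigl(M_u(\Psi)\Lambda-G\bigr)(s)\dd s .
\]
By Lemma~\ref{lem:M}, the operators $M_{u(s)}(\Psi(s))$ are uniformly bounded and strongly
continuous in $s$. Picard iteration therefore gives a unique solution in $C([0,T];L^2)$.

Let $h\in H^1(0,T)$, with norm $\|h\|\le1$, and put $\Phi=\Psi_{u+h}$ and $Z=\Phi-\Psi$. By
\eqref{eq:bounds} and \eqref{eq:interp},
\begin{equation}\label{eq:Z}
 \max_{[0,T]}\|Z\|_2=O(\|h\|),\qquad\max_{[0,T]}\|Z\|_5\to0\qquad\text{as }\|h\|\to0 .
\end{equation}
Expanding the squares in $J$ gives
\begin{equation}\label{eq:incr}
\begin{split}
 \hat J(u+h)-\hat J(u)={}&\int_0^T\ip{G_h}{Z}\dd t+\eta\ip{\chi_A\Psi(T)}{Z(T)}
 +\nu(u,h)_{H^1(0,T)}\\
 &+\frac\eta2\|\chi_AZ(T)\|_2^2+\frac\nu2\|h\|^2,
\end{split}
\end{equation}
where $G_h=\frac\beta2\bigl(|\Phi|^2+|\Psi|^2-2\rho_d\bigr)(\Phi+\Psi)$. By \eqref{eq:mean}, the
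difference $Z$ solves $iZ'=-\nabla^2Z+a$, $Z(0)=0$, with
\[
 a=\int_0^1M_u(\Psi+sZ)Z\dd s+hV_1(\Psi+Z).
\]
We apply \eqref{eq:parts} with $b=M_u(\Psi)\Lambda-G$, and use the symmetry of $M_u$ to let it
act on $\Lambda$. This gives
\[
 \eta\ip{\chi_A\Psi(T)}{Z(T)}=(\mu,h)_{H^1(0,T)}-\int_0^T\ip{G+S_h+hV_1\Lambda}{Z}\dd t,
\]
where $S_h=\int_0^1\bigl(M_u(\Psi+sZ)-M_u(\Psi)\bigr)\Lambda\dd s$. Inserting this in
\eqref{eq:incr}, we obtain
\[
 \hat J(u+h)-\hat J(u)-(\nu u+\mu,h)_{H^1(0,T)}
 =\int_0^T\ip{G_h-G-S_h-hV_1\Lambda}{Z}\dd t+O(\|h\|^2).
\]

By the first part of \eqref{eq:Z}, it remains to show that $G_h-G-S_h-hV_1\Lambda\to0$ in
$L^1(0,T;L^2)$ as $\|h\|\to0$. This is clear for $hV_1\Lambda$. By Lemma~\ref{lem:M} and
\eqref{eq:Z}, the integrand of $S_h$ is uniformly bounded in $L^2$ and tends to zero for each
$(s,t)$. Hence $S_h\to0$ by dominated convergence. If $\beta=0$, then $G_h=G=0$. If $\beta>0$,
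Lemma~\ref{lem:infty} bounds $\Phi$ and $\Psi$ on $Q$, uniformly in $h$, so that
\[
 |G_h-G|\le C_R(1+|\rho_d|)\,|Z|,\qquad R=\|u\|_{H^1(0,T)}+1 .
\]
Since $Z$ is uniformly bounded and tends to zero in measure on $Q$, dominated convergence gives
$G_h\to G$ in $L^2(0,T;L^2)$.
\end{proof}

\begin{theorem}\label{thm:nec}
Let $\Psi^0$ be as in Theorem~\ref{thm:grad}, let $u$ be a local minimizer of $\hat J$ in
$H^1(0,T)$, and let $\Psi=\Psi_u$. Then there is a unique $\Lambda\in C([0,T];L^2)$ such that
\eqref{eq:adj}--\eqref{eq:mu} hold.
\end{theorem}

\begin{proof}
The gradient in Theorem~\ref{thm:grad} vanishes at a local minimizer.
\end{proof}

\begin{remark}
Any solution of \eqref{eq:adj} in $W$ coincides with $\Lambda$, because uniqueness holds in the
larger class $C([0,T];L^2)$. The proofs are unchanged if the controls are restricted to
$H^1_0(0,T)$, with $\mu$ and $h$ in that space, or if the control cost is an equivalent Hilbert
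norm and $\mu$ is defined with its inner product.
\end{remark}

\section{Conclusion}

For the TDKS model with bounded external potentials and a $C^1$ exchange-correlation term with
bounded derivative, the state equation and the existence of optimal controls were treated with one
$L^2$ stability estimate, for all initial states in $H^1_0$. The optimality system was obtained
by testing the difference of two states with a fixed adjoint variable, with $H^2$ initial data in
the tracking case. This recovers the existence theorem and the optimality system of \cite{SCB}.
The assertion $\Lambda\in W$ is not recovered, and the example below, which has $\eta>0$, shows
that it does not follow from the assumptions.

\appendix
\section{Regularity of the adjoint variable}\label{sec:app}

\begin{proposition}
Let $N=1$, $\beta=0$ and $\eta>0$. For every admissible $\Omega$ and $V_{xc}$, there are bounded
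$V_0,V_1$, a ball $A$ and $\Psi^0\in H^2\cap H^1_0$ such that \eqref{eq:ocp} has a unique
solution, and its adjoint variable satisfies $\Lambda(t)\notin H^1_0$ for all $t$. In particular,
\eqref{eq:adj} has no solution in $W$.
\end{proposition}

\begin{proof}
Let $\varphi>0$ be the first Dirichlet eigenfunction, $-\nabla^2\varphi=\lambda\varphi$, and let
$A$ be a ball with closure in $\Omega$. Take
\[
 \Psi^0=\varphi,\qquad V_0=-\lambda-V_H(\varphi^2)-V_{xc}(\varphi^2),\qquad V_1=1 .
\]
Then $\Psi_u(t)=\exp(-i\int_0^tu)\,\varphi$, so the density does not depend on $u$. The only
minimizer is $u=0$, with $\Psi\equiv\varphi$. The terminal value $\Lambda(T)=-i\eta\chi_A\varphi$
jumps across $\partial A$ and is not in $H^1_0$.

The adjoint equation reads $\Lambda'=(i\nabla^2-iM_0(\varphi))\Lambda$. The operator on the right
is a bounded, time-independent perturbation of $i\nabla^2$. It therefore generates a strongly
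continuous group $S(t)$ on the real space $L^2$, with domain $H^2\cap H^1_0$, and
$\Lambda(T)=S(T-t)\Lambda(t)$; see \cite[\S3.1]{Pazy}. Each $S(t)$ is bounded on $L^2$ and on the
domain of the generator, hence on the interpolation space
$(L^2,H^2\cap H^1_0)_{1/2,2}=H^1_0$. If $\Lambda(t)\in H^1_0$ for some $t$, then
$\Lambda(T)\in H^1_0$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMS} J.~M. Ball, J.~E. Marsden, and M.~Slemrod, \emph{Controllability for distributed
bilinear systems}, SIAM J. Control Optim. 20 (1982), 575--597.

\bibitem{CLB} E.~Canc\`es and C.~Le~Bris, \emph{On the time-dependent Hartree--Fock equations
coupled with a classical nuclear dynamics}, Math. Models Methods Appl. Sci. 9 (1999), 963--990.

\bibitem{CWG} A.~Castro, J.~Werschnik, and E.~K.~U. Gross, \emph{Controlling the dynamics of
many-electron systems from first principles}, Phys. Rev. Lett. 109 (2012), 153603.

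\bibitem{Caz} T.~Cazenave, \emph{Semilinear Schr\"odinger Equations}, Courant Lecture Notes in
Mathematics 10, AMS, 2003.

\bibitem{CSB} G.~Ciaramella, M.~Sprengel, and A.~Borz\`i, \emph{A theoretical investigation of
time-dependent Kohn--Sham equations: new proofs}, arXiv:1909.00593 (2019).

\bibitem{Evans} L.~C. Evans, \emph{Partial Differential Equations}, 2nd ed., AMS, 2010.

\bibitem{FLZ} B.~Feng, J.~Liu, and J.~Zheng, \emph{Optimal bilinear control of nonlinear Hartree
equation in $\R^3$}, Electron. J. Differential Equations 2013, No.~130, 1--14.

\bibitem{FZC} B.~Feng, D.~Zhao, and P.~Chen, \emph{Optimal bilinear control of nonlinear
Schr\"odinger equations with singular potentials}, arXiv:1301.4335 (2013).

\bibitem{HMMS} M.~Hinterm\"uller, D.~Marahrens, P.~A. Markowich, and C.~Sparber, \emph{Optimal
bilinear control of Gross--Pitaevskii equations}, SIAM J. Control Optim. 51 (2013), 2509--2543.

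\bibitem{IKP} K.~Ito, K.~Kunisch, and G.~H. Peichl, \emph{Variational approach to shape
derivatives}, ESAIM Control Optim. Calc. Var. 14 (2008), 517--539.

\bibitem{KS} W.~Kohn and L.~J. Sham, \emph{Self-consistent equations including exchange and
correlation effects}, Phys. Rev. 140 (1965), A1133--A1138.

\bibitem{Pazy} A.~Pazy, \emph{Semigroups of Linear Operators and Applications to Partial
Differential Equations}, Springer, 1983.

\bibitem{RG} E.~Runge and E.~K.~U. Gross, \emph{Density-functional theory for time-dependent
systems}, Phys. Rev. Lett. 52 (1984), 997--1000.

\bibitem{SCB} M.~Sprengel, G.~Ciaramella, and A.~Borz\`i, \emph{Investigation of optimal control
problems governed by a time-dependent Kohn--Sham model}, arXiv:1701.02679 (2017); J. Dyn. Control
Syst. 24 (2018). Statements and numbering refer to the arXiv version of January 2017.

\bibitem{SCBwp} M.~Sprengel, G.~Ciaramella, and A.~Borz\`i, \emph{A theoretical investigation of
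time-dependent Kohn--Sham equations}, SIAM J. Math. Anal. 49 (2017), 1681--1704; erratum, 2020.

\bibitem{WZ} K.~Wang and D.~Zhao, \emph{Optimal bilinear control for Gross--Pitaevskii equations
with singular potentials}, Electron. J. Differential Equations 2019, No.~115, 1--13.

\end{thebibliography}
\end{document}
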